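# Private estimation below the U statistic variance in random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study private estimation of the edge and triangle densities of a random geometric graph on the two-dimensional sphere, when the latent positions and the radius are unobserved. These densities are usually estimated by degenerate U statistics, whose standard deviation, of order $1/n$, serves as the benchmark for private methods. We show that this benchmark can be beaten by a polynomial factor. For edge densities bounded away from zero or decaying subpolynomially, the minimax error under $\epsilon$-node differential privacy is $n^{-3/2}+1/(n^2\epsilon)$, up to a factor $n^{o(1)}$. In particular, for every $\gamma>0$, an estimator with $\epsilon=n^{-1+\gamma}$ is eventually more accurate than the non-private U statistic. The rate $n^{-3/2}$ and its matching lower bound appear to be new even without privacy.

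**Keywords:** U statistics, node privacy, random geometric graphs, degenerate kernel, minimax rates

## 1. Introduction

Subgraph densities in a random geometric graph are U statistics of the latent positions. They are the main worked application of Chaudhuri et al. (2024a), who treat the standard deviation of a U statistic as irreducible and aim to keep the private error below it. For uniform points on a sphere and a fixed radius, the kernels are degenerate, and the sharpened method of Chaudhuri et al. (2024b) has error

$$\tilde O\left(\frac1n+\frac1{n^{3/2}\epsilon}+\frac1{n^2\epsilon^2}\right).\tag{1}$$

For Erdős–Rényi graphs, the first two terms are optimal up to logarithms (Borgs et al., 2018; Ullman and Sealfon, 2019; Chen et al., 2024). There, however, the edge count is a sufficient statistic. In a geometric graph it is not, which raises two questions:

1. Is the variance of the U statistic a real barrier for an analyst who sees only the graph?
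2. If not, how much of the gain survives node privacy?

We show that the optimal error is $n^{-3/2}+1/(n^2\epsilon)$, up to subpolynomial factors. To see why, note that $n$ connection circles cut the sphere into cells of diameter about $1/n$. If positions are fitted to that accuracy, only about $n$ pairs remain whose adjacency the fit cannot predict, and each vertex belongs to few of them. A count over these pairs should fluctuate by about $\sqrt n$ and have sensitivity close to one.

Two obstacles arise. First, the fitted positions are not uniform, so subtracting the predicted edges introduces bias. We use degeneracy to show that position errors of size $w$ cause a bias of only $w^{3/2}$. Second, one vertex can influence the whole fit. We control this with an $\ell_1$ stability bound.

Recovery of latent positions has its own literature (Araya Valdivia and De Castro, 2019; Dani et al., 2022; Huang et al., 2026). For us it is an intermediate step, and we prove the stable version that we need. Dani et al. take the radius as known, noting that degrees estimate it. We know of no earlier estimator of the edge density with error $o(1/n)$ in this model at a fixed radius.

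Several ingredients are borrowed. Javanmard and Montanari (2013) use rigidity for localization from measured distances. Our final correction is a sample-split one-step estimator in the tradition of Bickel (1982). The passage from stability to privacy follows Asi and Duchi (2020) and Hopkins et al. (2023).

Section 2 describes the model. Section 3 states the results and constructs the non-private estimator, and Section 4 makes it private. Section 5 gives applications and Section 6 lists open problems. The remaining proofs are in the appendices.

## 2. Background and problem setup

### 2.1. Geometric graphs and their U statistics

Let $\mu$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^3$, and let $X_1,\dots,X_n\sim\mu$ be i.i.d. We observe only the graph $G$ with

$$A_{ij}=a(X_i,X_j),\qquad a(x,y)=1\{\langle x,y\rangle\ge\tau\}.$$

Thus $A_{ii}=1$. For each $x\in\mathbb S$, the variable $\langle x,X_1\rangle$ is uniform on $[-1,1]$. The edge density is therefore $p=(1-\tau)/2$, which equals $r^2/4$ for the Euclidean connection radius $r$.

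The triangle density is $\theta(p)=\mathbb E[A_{12}A_{13}A_{23}]$. Its derivative is three times the measure of the intersection of two connection caps whose centers are at distance $r$. This intersection contains a cap of half the angular radius, so

$$3p/4\le\theta'(p)\le3p.\tag{2}$$

It therefore suffices to study $p$.

For a kernel $h$, let $\zeta_c=\operatorname{Var}(\mathbb E[h\mid X_1,\dots,X_c])$. A U statistic of degree two on $m\ge2$ points has variance at most

$$4\zeta_1/m+4\zeta_2/m^2.\tag{3}$$

By symmetry, the edge and triangle kernels have $\zeta_1=0$. For $1/n\le p\le1/3$, their U statistics have standard deviations of order $\sqrt p/n$ and $p^{3/2}/n$, respectively.

### 2.2. Differential privacy

Let $\operatorname{dist}(G,G')$ be the smallest number of vertices that meet every pair on which $G$ and $G'$ differ.

**Definition 1** *A mechanism $\mathcal M$ is $\epsilon$-node private if $\mathbb P(\mathcal M(G)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(G')\in E)$ for all events $E$ and all graphs on $[n]$ with $\operatorname{dist}(G,G')\le1$.*

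The graphs in this definition need not be geometric. In particular, it protects each latent position, whatever the radius.

## 3. Main results

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $n\ge b\ge4$ and $\Lambda=\exp(C\sqrt{\log n\log b})$. There are estimators that satisfy the following bounds with probability at least $0.9$, for every $p\in[1/b,1/3]$.*

*(i) A polynomial-time estimator has error at most $\Lambda n^{-3/2}$.*

*(ii) For $\epsilon\ge\Lambda/n$, an $\epsilon$-node private estimator satisfies*

$$|\tilde p-p|\le\Lambda\left(\frac1{n^{3/2}}+\frac1{n^2\epsilon}\right).$$

*(iii) For $\epsilon\le1$, a polynomial-time $\epsilon$-node private estimator has error at most $\Lambda(n\epsilon)^{-3/2}$.*

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $100/n\le p\le1/4$, let $1/n\le\epsilon\le\infty$, and put*

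$$\Delta=c\left(\frac1{n^{3/2}}+\frac1{n^2\epsilon}\right).$$

*Every $\epsilon$-node private estimator has error at least $\Delta$, with probability at least $1/3$, at one of the densities $p$ and $p+2\Delta$.*

**Remark 4** *If $b=n^{o(1)}$, then $\Lambda=n^{o(1)}$, and Theorems 2(ii) and 3 match up to that factor. The case $\epsilon=\infty$ covers non-private estimators. For constant $\epsilon$, part (iii) attains the rate in polynomial time. We do not claim that the mechanism in part (ii) is efficient.*

### 3.1. A residual U statistic

**Setup.** Throughout the proof of Theorem 2, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors $b^{C'}$ with $C'$ absolute. Set

$$\Gamma=e^{\sqrt{\log n\log b}},\qquad\kappa=\Gamma^{13},\qquad\delta=\kappa^{-9},\qquad L=\lceil\delta^{-5}\rceil.$$

We may assume that $n\ge\Gamma^{C_0}$ for a large absolute constant $C_0$, since otherwise the theorem is trivial for large $C$. Then $n\ge\delta^{-30}$ and $\Gamma\ge b^{C_0}$. Moreover, every hidden factor and every power of $\log n$ that occurs below is at most $\Gamma^{1/10}$.

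After discarding a vertex if necessary, write $n=2m$. The vertices in $[m]$ are called *anchors*. The *scales* are $w=\delta,\delta/2,\dots,w_*$, where $\delta^{-6}\le nw_*<2\delta^{-6}$. A pilot threshold $s\in n^{-1}\mathbb Z$ is *admissible* if $|s-\tau|\le\kappa^{-4}w_*$.

Fix a $C^4$ piecewise polynomial $\phi$ that vanishes on $(-\infty,-1]$ and satisfies $\phi(t)+\phi(-t)=1$ and $0\le\phi'\le1$. Put $\phi_w(t)=\phi(t/w)$. Call $i$ and $j$ *partners* at scale $w$ if $|\langle X_i,X_j\rangle-\tau|\le2w$. If $y,z,s$ are within $w/4$ of $X_i,X_j,\tau$, respectively, then

$$A_{ij}-\phi_w(\langle y,z\rangle-s)=0\quad\text{unless $i$ and $j$ are partners.}\tag{4}$$

Let $\pi_x=I-xx^\top$. For $V\subseteq[m]$ and $Y\in\mathbb S^V$, define the estimating function

$$g_i^V(Y)=\frac1m\sum_{j\in V}\big[A_{ij}-\phi_w(\langle Y_i,Y_j\rangle-s)\big]\pi_{Y_i}Y_j,\qquad i\in V,$$

and write $g=g^{[m]}$. Its linearization involves the quantities

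$$d=\frac14\int\phi_w'(t-\tau)(1-t^2)\,dt,\qquad J(x,y)v=\frac32(y\times v)\times x,$$

$$K(x,y)=\phi_w'(\langle x,y\rangle-\tau)(\pi_xy)(\pi_yx)^\top+J(x,y).$$

Let $\mathbf H(X,\tau)=dI+(K(X_i,X_j)/m)_{i,j\le m}$, a symmetric $3m\times3m$ matrix. The term $J$ removes the null directions caused by rotations. We use the norms $\|v\|_q=(m^{-1}\sum_{i\in V}|v_i|^q)^{1/q}$ and $\|v\|_\infty=\max_{i\in V}|v_i|$.

---

**Algorithm 1** ResidualDensity$(G,s)$

1. Form the $m\times3$ matrix whose columns are orthogonal eigenvectors of $(A_{ij})_{i,j\le m}$, of length $\sqrt m$, for its second, third and fourth largest eigenvalues. Call its rows $\xi_j$. For $i\le m$, let $Y_i$ be the unit vector along $\sum_{j\le m}A_{ij}\xi_j$.
2. For $w=\delta,\delta/2,\dots,w_*$, repeat the following $\lceil3\log_2n\rceil$ times:
$$u\leftarrow\mathbf H(Y,s)^{-1}g(Y),\qquad Y_i\leftarrow(Y_i+u_i)/|Y_i+u_i|.$$
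3. Set $w=w_*$ and $\hat X_j=Y_j$ for $j\le m$. For $i>m$, set $\hat X_i=y_i/|y_i|$, where $y_i\in\mathbb R^3$ is the zero of
$$f_i(y)=\frac1m\sum_{j\le m}\big[A_{ij}-\phi_w(\langle y,\hat X_j\rangle-s)\big]\hat X_j.$$
4. With $R_{ij}=A_{ij}-\phi_w(\langle\hat X_i,\hat X_j\rangle-s)$, return
$$\hat p=\frac{1-s}2+\binom m2^{-1}\sum_{m<i<j\le n}R_{ij}.$$

If any step is undefined, return $0$.

---

The function $-f_i$ is the gradient of a convex function of three variables. Computing $y_i$ to accuracy $n^{-3}$ changes $\hat p$ by $O(n^{-2})$, so polynomially many arithmetic operations suffice.

We next list the properties of the sample that the analysis uses. For an $O(3)$-equivariant kernel $F$ and $N$ points, write $\mathbf F=(F(X_i,X_j)/N)_{i,j\le N}$. Let $F_L$ be the truncation of $F$ to spherical harmonics of degree at most $L$. For matrix kernels these are the tangent vector harmonics described in Appendix A.1.

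**Definition 5 (Regular configuration)** *The points $X_1,\dots,X_N$ are regular at $\tau$ if the following hold at every scale $w$.*

*(R1) For all $x\in\mathbb S$ and $|s-\tau|\le w$, the sample averages over $y$ of*

$$1\{|\langle x,y\rangle-\tau|\le2w\},\qquad[a(x,y)-\phi_w(\langle x,y\rangle-s)]y,\qquad w\phi_w'(\langle x,y\rangle-\tau)yy^\top$$

*are within $\delta w$ of their $\mu$-integrals. The sample average of $a(x,y)y$ is within $\delta^2$ of its integral $p(1-p)x$.*

*(R2) We have $\|\mathbf F-\mathbf F_L\|\le\delta^2$ for $F=a$, for $F=K$, and for $F=w^{-1}1\{|\langle x,y\rangle-\tau|\le2w\}$. The sample Gram matrix of the orthonormal scalar harmonics of degree at most $L$ is within $\delta^2$ of the identity in operator norm, and the same holds for the vector harmonics.*

The first integral in (R1) is $2w$, so each point has at most $3Nw$ partners. The second is

$$\left(\frac{s^2-\tau^2}4+O(w^2)\right)x.\tag{5}$$

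A *core* is a set $V\subseteq[m]$ with $|V|\ge(1-\delta)m$ such that, at every scale $w$, each member has at most $\delta mw$ partners in $[m]\setminus V$. Since (5) is parallel to $x$, regular anchors satisfy

$$\|g^V(X)\|_\infty\le2\delta w\qquad\text{for every core $V$ and all $|s-\tau|\le w/4$.}\tag{6}$$

The next four lemmas are proved in Appendices A.2 and A.3. Lemmas 7–9 assume that the anchors are regular.

**Lemma 6** *For each $N\in\{m,n\}$, the first $N$ points are regular with probability at least $0.99$.*

**Lemma 7** *Let $M$ be a symmetric matrix within $\delta^2$ of $(A_{ij}/m)_{i,j\le m}$ in operator norm, and form the $\xi_j$ from $M$ as in Step 1. The largest eigenvalue of $M$ is $p+O(\delta^2)$. Moreover, for some $Q\in O(3)$ and all $i\le m$,*

$$\frac1m\sum_{j\le m}A_{ij}\xi_j=\sqrt3\,p(1-p)QX_i+O(\delta^2).$$

**Lemma 8** *Let $V$ be a core, $w$ a scale, and $|s-\tau|\le\kappa^{-2}w$. Let $Y,Y'\in\mathbb S^V$ be within $\kappa^{-3}w$ of $X$ in $\|\cdot\|_\infty$. There is a rotation $Q$ such that, for both $q=1$ and $q=\infty$,*

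$$\|Y-QY'\|_q\le2\kappa\big(\|g^V(Y)\|_q+\|g^V(Y')\|_q\big).$$

**Lemma 9** *Let $s$ be admissible and $w=w_*$. The following hold after one orthogonal map, depending only on the anchors and $s$, is applied to the fitted positions.*

*(i) On the anchors, $\|\hat X-X\|_\infty\le\kappa^{-6}w$ and $\|g(\hat X)\|_\infty\le n^{-3}$.*

*(ii) For $i>m$ and every value of $X_i$, we have $-\nabla f_i\gtrsim I$ on the ball of radius $w/\kappa$ about $X_i$. The zero $y_i$ exists, is unique, and satisfies $|y_i-X_i|\le\kappa^{-3}w$.*

Such an orthogonal map does not change $\hat p$. We now show that $\hat p$ is much more accurate than the positions used to compute it.

**Proposition 10** *Conditionally on regular anchors, with probability at least $0.99$ we have $|\hat p-p|\le\Gamma w_*^{3/2}$ for all admissible $s$.*

**Proof** Put $w=w_*$ and fix an admissible $s$. By Lemma 9, $\hat X_i=\Phi(X_i)$ for $i>m$, where $\Phi$ is determined by the anchors and $|\Phi(x)-x|\le w/4$ for every $x$. Thus $\hat p-(1-s)/2$ is a U statistic with kernel

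$$a(x,y)-\psi(\Phi(x),\Phi(y)),\qquad\psi(x,y)=\phi_w(\langle x,y\rangle-s).$$

**Variance.** By (4), for each $x$ this kernel vanishes outside a set of $y$ of measure $2w$. Hence $\zeta_1\le4w^2$ and $\zeta_2\le2w$, and (3) bounds the variance by $O(w^2/n)$. There are at most $nw$ admissible values of $s$. By Chebyshev's inequality and a union bound, with probability $0.99$ all the resulting estimates are within $O(w^{3/2})$ of their conditional means.

**Bias.** Let $\nu$ be the law of $\Phi(X_i)$. The symmetry of $\phi$ gives $\int\psi(x,y)\,d\mu(y)=(1-s)/2$ for every $x$. The terms linear in $\nu-\mu$ therefore cancel, leaving

$$p-\mathbb E\hat p=\iint\psi\,d(\nu-\mu)\,d(\nu-\mu)=\sum_{\ell\ge1}\psi_\ell E_\ell.\tag{7}$$

Here $\psi_\ell$ is the eigenvalue of $\psi$ in degree $\ell$, and $E_\ell$ is the sum of the squared harmonic coefficients of $\nu-\mu$ in that degree. Lemma A.2 gives

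$$|\psi_\ell|\lesssim\ell^{-3/2}\min\{1,(\ell w)^{-3}\}.$$

On a cap $B$ of radius $w$ about $x$, the rescaled Sobolev and Poincaré inequalities give

$$\sup_B|h-h(x)|^2\lesssim\int_B\big(|\nabla h|^2+w^2|\nabla^2h|^2\big)\,d\mu.$$

Take $h$ of degree at most $k$ and unit $L^2(\mu)$ norm. Integrate over $x$, and use Bochner's inequality $\|\nabla^2h\|_{L^2}\le\|\Delta_{\mathbb S}h\|_{L^2}$. This yields

$$\left(\int h\,d(\nu-\mu)\right)^2\le\int|h(\Phi(x))-h(x)|^2\,d\mu(x)\lesssim(kw)^2+(kw)^4.$$

The supremum of the left side over such $h$ is $\sum_{\ell\le k}E_\ell$. Summing (7) over dyadic values of $k$ bounds the bias by a hidden factor times

$$\sum_{k\le1/w}w^2k^{1/2}+\sum_{k>1/w}wk^{-1/2}\lesssim w^{3/2}.\qquad■$$

## 4. Private estimation

Call a pair $(X,\tau)$ with $p\in[1/b,1/3]$ *good* if its first $m$ points and its full list of $n$ points are both regular, and the bound of Proposition 10 holds for all admissible $s$. A random sample is good with probability at least $0.97$.

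### 4.1. Stability under rewiring

**Proposition 11** *Suppose good pairs $(X,\tau)$ and $(X',\tau')$ generate graphs with $\operatorname{dist}(G,G')\le D$, where $D$ is an integer and $1\le D\le\delta^{14}n$. Then*

$$|p-p'|\le2\Gamma w_*^{3/2}+\kappa^3Dw_*/n.$$

No relation between $X$ and $X'$ is assumed here.

**Proof** Let the graphs agree outside a set $S$ of at most $D$ vertices.

**Step 1: a common core.** We use a pruning argument in the spirit of Alon and Kahale (1997). Let $e_w(T)$ count the partner pairs inside $T\subseteq[n]$, in either one of the two configurations. The third kernel in (R2) has $|F_L|\lesssim L^2$. Hence, for $|T|\le2D$,

$$\frac{e_w(T)}{nw}\le\delta^2|T|+O\left(\frac{L^2|T|^2}n\right)\le2\delta^2|T|.\tag{8}$$

Start from $T=S$. Add any vertex that has more than $\delta mw$ partners in $T$, at some scale and in either configuration, and repeat. Each addition increases the sum of $e_w(T)/(nw)$, over all scales and both configurations, by more than $\delta/2$. After $D$ additions this sum would exceed $\delta D/2$, whereas (8) bounds it by $O(\delta^2D\log n)$. The process therefore stops with $|T|\le2D$, and $V=[m]\setminus T$ is a core for both configurations.

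The two graphs agree on $V$, so they define the same function $g^V$.

**Step 2: the configurations are close on the core.** We claim that at every scale $w$, after an orthogonal map is applied to $X'$,

$$\max_{i\in V}|X_i-X_i'|\le\kappa^{-6}w,\qquad|\tau-\tau'|\le\kappa^{-6}w.\tag{9}$$

The matrices $(A_{ij}/m)$ and $(A'_{ij}/m)$ differ by at most $\sqrt{2D/m}\le\delta^2$ in Frobenius norm. We may therefore apply Lemma 7 to both configurations with the same $M=(A_{ij}/m)$. For $i\in V$, the two sums in that lemma differ by $O(\sqrt{D/m})$, by Cauchy–Schwarz. Both quantities in (9) are thus $O(\delta^2)$, which proves the claim for $w=\delta$.

Suppose (9) holds at scale $w$, and take $s=\tau$. Apply (6) to each configuration, and then Lemma 8. After a further rotation,

$$\max_{i\in V}|X_i-X_i'|\le8\kappa\delta w=8\kappa^{-8}w.$$

Fix $i\in V$ and evaluate

$$\frac1m\sum_{j\in V}[A_{ij}-\phi_w(\langle Y_i,Y_j\rangle-\tau)]Y_j$$

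at $Y=X$ and at $Y=X'$. By (4), only $O(mw)$ terms are nonzero, so the two values differ by $O(\kappa^{-8}w)$. By (R1) and (5), the first value is $O(\delta w)$ and the second is $(\tau^2-\tau'^2)X_i'/4+O(\delta w)$. Since $\tau,\tau'\ge1/3$, we get $|\tau-\tau'|\lesssim\kappa^{-8}w$. This proves (9) at scale $w/2$.

**Step 3: the fitted anchors are close in $\ell_1$.** Now let $w=w_*$, and let $s$ be the point of $n^{-1}\mathbb Z$ nearest to $\tau$. By (9), it is admissible for both pairs. Run Algorithm 1 on both graphs with this $s$, and align each fit with its configuration as in Lemma 9.

Let $N_i$ count the partners of $i$ in $T$, summed over both configurations. Then

$$N_i\le2\delta mw\quad(i\notin T),\qquad\sum_{i\le n}N_i\lesssim Dnw.$$

For $i\in V$, both $|g_i^V(\hat X)|$ and $|g_i^V(\hat X')|$ are at most $n^{-3}+N_i/m$. Apply the rotation from Lemma 8 to all primed objects. We obtain

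$$\max_{j\in V}|\hat X_j-\hat X_j'|\lesssim\kappa^{-8}w,\qquad\sum_{j\in V}|\hat X_j-\hat X_j'|\lesssim\kappa Dw.\tag{10}$$

**Step 4: the other vertices.** Fix $i>m$ outside $T$. Let $f_i^V$ and $f_i'^V$ be the functions in Step 3 of the algorithm, with their sums restricted to $V$.

On the ball of Lemma 9(ii), this restriction changes $\nabla f_i$ by $O(\delta)$. Hence $-\nabla f_i^V\gtrsim I$ on that ball, and $-\nabla f_i^V$ is positive semidefinite everywhere. Integrating along the segment from $y_i$ to $y_i'$ gives

$$\min\{|y_i-y_i'|,w\}\lesssim\kappa|f_i^V(y_i)-f_i^V(y_i')|.$$

By (4), both $|f_i^V(y_i)|$ and $|f_i'^V(y_i')|$ are at most $N_i/m$. For $j\in V$, both $\hat X_j$ and $\hat X_j'$ are within $w/4$ of $X_j'$. So (4), applied in the primed configuration, also gives

$$|f_i^V(y_i')-f_i'^V(y_i')|\lesssim\frac1{mw}\sum_j|\hat X_j-\hat X_j'|,$$

where $j$ ranges over the primed partners of $i$ in $V$. Each $j$ has at most $3nw$ such partners. Summing over $i$ and using (10), we get

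$$\sum_{i>m,\ i\notin T}\eta_i\lesssim\kappa^2Dw,\qquad\eta_i:=\min\{|\hat X_i-\hat X_i'|,w\}.$$

**Step 5: the estimates.** The difference $R_{ij}-R_{ij}'$ vanishes unless $i$ and $j$ are partners in one of the configurations. Pairs that meet $T$ contribute $O(Dnw)$ in total. Every other pair satisfies $|R_{ij}-R_{ij}'|\lesssim(\eta_i+\eta_j)/w$. Therefore

$$\sum_{m<i<j}|R_{ij}-R_{ij}'|\lesssim\kappa^2Dnw,$$

and $|\hat p-\hat p'|\le\kappa^3Dw/n$. Since both pairs are good, the proposition follows. ■

### 4.2. The private algorithm

For $q\in\{0,n^{-2},2n^{-2},\dots,1\}$, let $\mathcal T_q$ be the set of graphs generated by good pairs whose density is within $n^{-2}$ of $q$. These sets do not depend on the data.

---

**Algorithm 2** PrivateDensity$(G,\epsilon)$

Return $q$ with probability proportional to $\exp(-\epsilon\operatorname{dist}(G,\mathcal T_q)/2)$. The distance to an empty set is taken to be $n$.

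---

**Proof of Theorem 2** For (i), let $s$ be one minus twice the observed edge density, rounded to $n^{-1}\mathbb Z$. By (3), it is admissible with probability at least $0.99$. Proposition 10 covers all admissible values at once, so Algorithm 1 has error at most $\Gamma w_*^{3/2}\le\Lambda n^{-3/2}$.

For (ii), Algorithm 2 is an exponential mechanism whose score has sensitivity one, so it is $\epsilon$-node private (McSherry and Talwar, 2007). If the sample is good, some $q$ has score zero. The output then has score at most $D=\lceil6\epsilon^{-1}\log n\rceil$, except with probability $(n^2+1)e^{-\epsilon D/2}\le0.01$. The condition $\epsilon\ge\Lambda/n$ ensures that $D\le\delta^{14}n$. Proposition 11 gives

$$|\tilde p-p|\le n^{-2}+2\Gamma w_*^{3/2}+\kappa^3Dw_*/n\le\Lambda\left(n^{-3/2}+\frac1{n^2\epsilon}\right).$$

For (iii), we use sample-and-aggregate (Nissim et al., 2007). Split the vertices into $\lceil C'\epsilon^{-1}\log n\rceil$ equal blocks, with $C'$ large. If the blocks have fewer than $b$ vertices, the bound is trivial. Otherwise, apply (i) to each induced graph, with a polynomial cap on the running time, and round the results to the grid above.

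With probability $0.99$, three quarters of these independent estimates satisfy the bound of (i), up to rounding. Rewiring a vertex changes only one of them. The exponential mechanism for the median is therefore $\epsilon$-node private, and with probability $0.99$ it returns a point between their $1/3$ and $2/3$ quantiles. Enlarging $C$ absorbs the logarithms. ■

## 5. Applications

### 5.1. Subgraph densities

The density of any fixed subgraph with $e$ edges is an $e$-Lipschitz function of $p$, as one sees by using the same positions at two radii. A single release $\tilde p$ therefore estimates all these densities at the rate of Theorem 2. For triangles, (2) also transfers Theorem 3.

For fixed $p$, the errors for the edge or triangle density compare as follows, with subpolynomial factors omitted.

| Privacy level | Bound (1) | Minimax error |
|---|---|---|
| $\epsilon\ge n^{-1/2}$, or no privacy | $n^{-1}$ | $n^{-3/2}$ |
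| $\epsilon=n^{-1+\gamma}$, with $0<\gamma<1/2$ | $n^{-2\gamma}$ | $n^{-1-\gamma}$ |

### 5.2. Sparse graphs

Take $b=n^{c_0}$, so that $\Lambda=n^{C\sqrt{c_0}}$. For a sufficiently small absolute $c_0>0$ and $\epsilon\ge n^{-1/2}$, the private error is polynomially smaller than $\sqrt p/n$ throughout $n^{-c_0}\le p\le1/3$. By (2), the private triangle estimate likewise beats the non-private triangle U statistic in this range.

## 6. Discussion

We have determined, up to subpolynomial factors, how accurately the density of a spherical geometric graph can be estimated with and without node privacy. The privacy guarantee holds for all graphs. The accuracy guarantee uses the uniform distribution and the sharp connection threshold, and its constants are too large for practical use.

The absence of a boundary also matters. For points in a disc, multiplying the radius by $1+\gamma$ is equivalent to shrinking the disc, which changes the law of each point by at most $2\gamma$ in total variation. Relative error of order $1/(n\epsilon)$ in the radius is then unavoidable.

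We leave three problems open: removing the factor $\Lambda$, attaining the term $1/(n^2\epsilon)$ in polynomial time, and matching Theorem 3 when $p$ is polynomially small.

## Appendix A.1. Auxiliary results

Let $P_\ell$ be the Legendre polynomial of degree $\ell$. For $t=\cos\rho$ and $\ell\ge1$, define

$$\alpha_\ell(t)=-\frac2{\ell(\ell+1)}\frac{d^2}{d\rho^2}P_\ell(\cos\rho),\qquad\beta_\ell(t)=\frac{2P_\ell'(t)}{\ell(\ell+1)}.$$

Both equal $1$ at $t=1$. Legendre's equation gives $\alpha_\ell=2P_\ell-t\beta_\ell$.

**Lemma A.1** *On $[1/4,1-1/b]$, we have $|P_\ell|,|\alpha_\ell|\lesssim\ell^{-1/2}$ and $|\beta_\ell|\lesssim\ell^{-3/2}$. Also, $1-\alpha_\ell\gtrsim1$ for $\ell\ge1$, and $1-\beta_\ell\gtrsim1$ for $\ell\ge2$.*

**Proof** The decay follows from Bernstein's inequality $|P_\ell(\cos\rho)|\le\sqrt{2/(\pi\ell\sin\rho)}$ (Szegő, 1975) and the identity $(1-t^2)P_\ell'=\ell(P_{\ell-1}-tP_\ell)$. This also proves the lower bounds once $\ell$ exceeds a fixed power of $b$.

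For smaller $\ell$, use $P_\ell=C_\ell^{1/2}$, $P_\ell'=C_{\ell-1}^{3/2}$, and the Gegenbauer expansion

$$C_N^\gamma(\cos\rho)=\sum_{k=0}^Nc_kc_{N-k}\cos((N-2k)\rho),\qquad c_k=\frac{(\gamma)_k}{k!}\asymp(k+1)^{\gamma-1}.$$

It shows that each function in question is a convex combination of the functions $\cos j\rho$. One of $j=1,2$ has weight at least a constant times $\ell^{-3}$. Both $1-\cos\rho$ and $1-\cos2\rho$ are at least $1/b$. ■

By the Funk–Hecke formula, a kernel $F(\langle x,y\rangle)$ has eigenvalue $\frac12\int_{-1}^1FP_\ell$ in degree $\ell$.

Tangent vector fields have an orthogonal basis consisting of the fields $\nabla h$ and $x\times\nabla h$, where $h$ is a spherical harmonic of degree $\ell\ge1$. For each type and degree these span an irreducible representation of $O(3)$, and no two of these representations are equivalent. An equivariant operator is therefore scalar on each. The kernel $J$ is the orthogonal projection onto the second type in degree one, which consists of the fields $\omega\times x$.

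By symmetry, the squared lengths of an orthonormal basis of any of these spaces sum, at every point, to its dimension. Hence $\|F_k(x,y)\|\lesssim k^2$ for the degree-$k$ truncation of any equivariant kernel with bounded eigenvalues.

**Lemma A.2** *The following hold at every scale.*

*(i) The eigenvalues of $a$ are $p$ in degree zero and $p(1-p)\beta_\ell(\tau)$ in degree $\ell\ge1$.*

*(ii) For $|s-\tau|\le w$, the eigenvalues of $\phi_w(\langle x,y\rangle-s)$ are $O(\ell^{-3/2}\min\{1,(\ell w)^{-3}\})$.*

*(iii) The eigenvalues of $K$ are $O(\ell^{-1/2})$, and $dI+K\gtrsim I$ as an operator.*

**Proof** Integrating Legendre's equation gives (i).

The kernel in (ii) is a mixture of cap indicators, which gives the bound $\ell^{-3/2}$. For the other bound, move the Legendre operator $\partial_t(1-t^2)\partial_t$ twice from $P_\ell$ onto $\phi_w(t-s)$. The resulting function is $O(w^{-4})$ and is supported on $[s-w,s+w]$. This gives $O(\ell^{-9/2}w^{-3})$.

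For (iii), let $\gamma$ be a uniformly random unit-speed great circle, with $x=\gamma(0)$ and $y=\gamma(\rho)$. Then $\pi_xy=\sin\rho\,\gamma'(0)$ and $\pi_yx=-\sin\rho\,\gamma'(\rho)$.

For a uniform rotation $Q$ and a harmonic $h$ of degree $\ell$, we have $\mathbb E[h(Qx)h(Qy)]=P_\ell(\langle x,y\rangle)\|h\|_{L^2}^2$. Differentiate this identity along the circle in both arguments. For $v=\nabla h$, the result is

$$\mathbb E\big[\langle v(x),\gamma'(0)\rangle\langle v(y),\gamma'(\rho)\rangle\big]=\tfrac12\alpha_\ell(\cos\rho)\|v\|_{L^2}^2.$$

Differentiating normal to the plane of the circle gives the same formula for $v=x\times\nabla h$, with $\beta_\ell$ in place of $\alpha_\ell$. The eigenvalues of $dI+K-J$ on tangent fields are therefore

$$\frac14\int\phi_w'(t-\tau)(1-t^2)(1-\alpha_\ell(t))\,dt$$

and the analogous integrals with $\beta_\ell$. Lemma A.1 bounds these below, except for the one involving $\beta_1\equiv1$, where $J$ adds $1$. On normal fields, $K=0$ and $d\ge1/(2b)$. ■

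## Appendix A.2. Proofs of Lemmas 6 and 7

**Proof of Lemma 6** The first three functions in (R1) are bounded and supported on a set of measure $2w$. By Bernstein's inequality, their deviations are $O(\sqrt{w\log n/N})$ simultaneously over an $n^{-3}$-net of pairs $(x,s)$ and all scales, with probability $1-o(1)$. This is much smaller than $\delta w$.

The smooth factors are $O(n)$-Lipschitz. The indicators at $x$ and at its nearest net point differ only on bands of width $O(n^{-3})$ determined by that net point. With probability $1-o(1)$, each such band contains at most $\log n$ sample points. This extends the bounds to all $(x,s)$. The same argument gives deviation $O(\sqrt{\log n/N})$ for the fourth function.

The Gram matrices in (R2) have expected squared Frobenius error $O(L^4/N)$, so Markov's inequality gives the required bound.

It remains to bound $\mathbf E$, where $E=F-F_L$. Its integral operator has norm $O(L^{-1/2})$ by Lemmas A.1 and A.2. With $\Sigma=w_*^{-1}+L^4$, both $\sup\|E(x,y)\|$ and $\sup_x\int\|E(x,y)\|^2d\mu(y)$ are $O(\Sigma)$.

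We use the inequality of Rudelson (1999) in the following form. For $N$ independent positive semidefinite operators $B_i$ of rank at most three on a Hilbert space,

$$\mathbb E\Big\|\sum_iB_i\Big\|\le2\Big\|\sum_i\mathbb EB_i\Big\|+C\log(2N)\,\mathbb E\max_i\|B_i\|.\tag{A.1}$$

The ambient dimension plays no role, because after symmetrization the operators act on a fixed space of dimension at most $3N$.

The diagonal of $\mathbf E$ has norm $O(\Sigma/N)$. Its off-diagonal part is four times the average of the blocks $\mathbf E_{S,S^c}$ over uniformly random $S\subseteq[N]$. Fix $S$, and let $\rho_i=(E(X_i,X_j))_{j\notin S}$ for $i\in S$. These block rows are independent given the points outside $S$. Bernstein's inequality gives

$$\mathbb E\max_i\|\rho_i\|^2\lesssim N\Sigma+\Sigma^2\log n\lesssim N\Sigma.$$

The conditional mean of $\rho_i^\top\rho_i$ is the Gram matrix of the maps $E(\cdot,X_j)$ into $L^2(\mu)$. Its norm equals that of $\sum_{j\notin S}E(\cdot,X_j)E(\cdot,X_j)^*$, whose expectation is $O(N/L+\Sigma\log n)$ by (A.1). Applying (A.1) conditionally to $\rho_i^\top\rho_i$ now gives

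$$\mathbb E\|\mathbf E_{S,S^c}\|^2\lesssim L^{-1}+\Sigma\log n/N\lesssim\delta^5.$$

Thus $\mathbb P(\|\mathbf E\|>\delta^2)\lesssim\delta$. A union bound over the $O(\log n)$ kernels completes the proof. ■

**Proof of Lemma 7** By (R2), orthonormalizing the sampled harmonics moves them by $O(\delta^2)$ in operator norm. So $M$ is within $O(\delta^2)$ of a matrix whose nonzero eigenvalues are those of $a_L$, with the orthonormalized harmonics as eigenvectors.

By Lemmas A.1 and A.2, its largest eigenvalue is $p$. The next is $p(1-p)$, which has multiplicity three and is separated from all others by a gap $\gtrsim1$. The corresponding harmonics are the coordinates of $\sqrt3x$. Weyl's inequality gives the first claim. The Davis–Kahan theorem gives $\|\xi-\sqrt3QX\|_2\lesssim\delta^2$ for some $Q\in O(3)$. Cauchy–Schwarz and the last part of (R1) give the second claim. ■

## Appendix A.3. Proofs of Lemmas 8 and 9

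Write $\mathbf H_V$, $\mathbf K_V$ and $\mathbf J_V$ for the principal block submatrices indexed by $V$, evaluated at the true anchors.

**Lemma A.3** *For regular anchors, every scale, every $V\subseteq[m]$ and $q\in\{1,\infty\}$, we have $\|\mathbf H_V^{-1}\|_{q\to q}\le\kappa$.*

**Proof** Lemma A.2(iii) and (R2) give $\mathbf H\gtrsim I$, and principal submatrices inherit this bound.

Write $M=-\mathbf K_V/d=M_0+M_1$, where $M_0$ comes from the harmonics of degree at most $\Gamma^3$. By (R1), (R2) and Lemma A.2,

$$\|M\|_{\infty\to\infty}\le\frac{3+3/2}d\le b^3,\qquad\|M_0\|_{2\to\infty}\lesssim\Gamma^6,\qquad\|M_1\|_{2\to2}\le\Gamma^{-1}.$$

Take $k=\lceil\sqrt{\log n/\log b}\rceil$, so that $\Gamma^k\ge n$ and $b^{3k}\le\Gamma^6$. If $\mathbf H_Vv=u$, then $v=u/d+Mv$. Iterating this equation and telescoping $M^k-M_1^k$ gives

$$v=\frac1d\sum_{j=0}^{k-1}M^ju+\sum_{j=0}^{k-1}M^jM_0M_1^{k-1-j}v+M_1^kv.$$

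The last term has sup norm at most $\sqrt m\,\Gamma^{-k}\|v\|_2\le\|v\|_2$. Since $\|v\|_2\lesssim\|u\|_\infty$, we obtain $\|v\|_\infty\lesssim k\Gamma^{12}\|u\|_\infty$. This proves the case $q=\infty$. The case $q=1$ follows by duality, since $\mathbf H_V$ is symmetric. ■

**Lemma A.4** *Let $V$ be a core of regular anchors. Suppose $Y,Y'\in\mathbb S^V$ are within $\kappa^{-2}w$ of $X$, and $|s-\tau|\le\kappa^{-2}w$. With $v=Y'-Y$, for $q\in\{1,\infty\}$ we have*

$$g^V(Y')-g^V(Y)=-\mathbf H_Vv+\mathbf J_Vv+e,\qquad\|e\|_q\lesssim\kappa^{-2}\|v\|_q.$$

**Proof** Differentiate each summand along the straight segment from $Y$ to $Y'$. By (4), only partners contribute. For such a pair, the derivative is

$$-\phi_w'(\langle X_i,X_j\rangle-\tau)\big(\langle v_i,X_j\rangle+\langle X_i,v_j\rangle\big)\pi_{X_i}X_j+O\left(\frac{|v_i|+|v_j|}{\kappa^2w}\right).$$

Since $v_i\perp Y_i+Y_i'$, we have $|\langle v_i,X_i\rangle|\le\kappa^{-2}w|v_i|$. We may therefore replace $v_i$ by $\pi_{X_i}v_i$, and likewise $v_j$, within the same error.

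Sum over $j\in V$ and divide by $m$. The terms in $v_j$ give $-(\mathbf K_V-\mathbf J_V)v$. By (R1) and the core property, the terms in $v_i$ give $-dv_i+O(\delta|v_i|)$. Every vertex has at most $3mw$ partners among the anchors, which bounds the errors in both norms. ■

**Proof of Lemma 8** Choose the rotation $Q$ that minimizes $\|Y-QY'\|_2$, and put $v=QY'-Y$. Then $\|(Q-I)Y'\|_2\le4\kappa^{-3}w$. By (R2), $m^{-1}\sum_{i\in V}Y_i'Y_i'^\top\succeq I/4$, so $\|Q-I\|\le8\kappa^{-3}w$. Lemma A.4 therefore applies to $Y$ and $QY'$.

Optimality of $Q$ gives $\sum_{i\in V}Y_i\times v_i=0$. Replacing $Y_i$ by $X_i$ shows that $\|\mathbf J_Vv\|_q\le\kappa^{-2}\|v\|_q$. Since $g^V(QY')=Qg^V(Y')$, Lemmas A.3 and A.4 yield

$$\|v\|_q\le\kappa\big(\|g^V(Y)\|_q+\|g^V(Y')\|_q\big)+O(\kappa^{-1})\|v\|_q.$$

Absorb the last term into the left side. ■

**Proof of Lemma 9** We first analyze one update at scale $w$. Suppose $\|Y-X\|_\infty\le\kappa^{-3}w$ and $\|g(Y)\|_\infty\le\kappa^{-5}w$.

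Summing over partners gives $\|\mathbf H(Y,s)-\mathbf H(X,\tau)\|_{\infty\to\infty}\lesssim\kappa^{-2}$. By Lemma A.3, the update is defined and $\|u\|_\infty\le2\kappa\|g(Y)\|_\infty$. The matrix $\mathbf H(Y,s)$ preserves the fields tangent at $Y$, so $u_i\perp Y_i$. The new configuration $Y^+=Y+v$ thus satisfies $|v_i|\le|u_i|$ and $|v_i-u_i|\le|u_i|^2$.

We have $(\mathbf Jv)_i=\omega\times X_i$ for some $\omega\in\mathbb R^3$. Lemma A.4 gives

$$g_i(Y^+)=\omega\times X_i+O(\kappa^{-2}\|u\|_\infty).$$

Antisymmetry of the cross product gives $\sum_iY_i^+\times g_i(Y^+)=0$. On the other hand, (R2) gives

$$\frac1m\sum_iY_i^+\times(\omega\times X_i)=\frac23\omega+O(\delta|\omega|).$$

Hence $|\omega|\lesssim\kappa^{-2}\|u\|_\infty$, and so $\|g(Y^+)\|_\infty\le\frac12\|g(Y)\|_\infty$.

The updates commute with orthogonal maps, so we may realign between scales. We claim that each scale $w$ starts with $\|Y-X\|_\infty\le\kappa^{-6}w$. For $w=\delta$, this follows from Lemma 7.

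If the claim holds at scale $w$, then (4) and (6) give $\|g(Y)\|_\infty\le\kappa^{-5}w$. The residual halves at each update, and the total movement is at most $4\kappa^{-4}w$. The hypotheses above therefore persist, and the scale ends with $\|g(Y)\|_\infty\le n^{-3}$. Lemma 8 and (6) place $Y$ within $2\kappa(n^{-3}+2\delta w)\le\kappa^{-6}w/2$ of a rotation of $X$. This proves the claim and part (i).

For (ii), put $x=X_i$ and $w=w_*$. By (R1), (4) and part (i), whenever $|y-x|\le w/\kappa$ we have

$$-\nabla f_i(y)=\frac1m\sum_{j\le m}\phi_w'(\langle y,\hat X_j\rangle-s)\hat X_j\hat X_j^\top=\frac{\tau^2}2xx^\top+d\pi_x+O(\kappa^{-1})\gtrsim I.$$

The same facts, together with (5), give $|f_i(x)|\lesssim\kappa^{-4}w$. The convex function with gradient $-f_i$ therefore has a unique minimizer, at distance $O(\kappa^{-4}w)$ from $x$. ■

## Appendix A.4. Proof of Theorem 3

Constants in this appendix are absolute. Let $\mathbb P_p$ denote the law of the graph.

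**Lemma A.5** *For $p,p'\in[100/n,1/3]$, we have $\operatorname{TV}(\mathbb P_p,\mathbb P_{p'})\le Cn^{3/2}|p-p'|$.*

**Proof** Let $f$ be a $[0,1]$-valued function of the graph. Write $t_{ij}=\langle X_i,X_j\rangle$. Let $\nabla_{ij}f$ be the value of $f$ with edge $ij$ present minus its value with that edge absent.

As $\tau$ increases, edges almost surely disappear one at a time. So $\mathbb Ef$ is absolutely continuous in $\tau$, and almost everywhere

$$\frac d{d\tau}\mathbb Ef=-\frac12\sum_{i<j}\mathbb E[\nabla_{ij}f\mid t_{ij}=\tau].\tag{A.2}$$

We will write the right side as $\mathbb E[fZ]$ with $\mathbb EZ^2\le Cn^3$. The lemma then follows from Cauchy–Schwarz and integration in $\tau$.

**Construction.** Define the *slack* of $x,y\in\mathbb S$ by

$$\sigma(x,y)=\sqrt{1-\tau^2}\,\big|\arccos\langle x,y\rangle-\arccos\tau\big|.$$

Since $1-\tau\ge200/n$, the slack and $|\langle x,y\rangle-\tau|$ are within a factor of two whenever either is at most $1/n$.

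For an ordered pair $(i,j)$, slide $X_i$ along its meridian with pole $X_j$ to the point $X_i^*$ satisfying $\langle X_i^*,X_j\rangle=\tau$. Call the resulting configuration $X^{ij}$. It is independent of $t_{ij}$, and its law is that of $X$ given $t_{ij}=\tau$. Set

$$u=\frac1n\wedge\min_{k\ne i,j}\sigma(X_i^*,X_k),\qquad u'=\frac1n\wedge\min_{k\ne i,j}\sigma(X_j,X_k),$$

$$Z_{ij}=\frac{4\operatorname{sign}(\tau-t_{ij})}{u+u'}\,1\{|t_{ij}-\tau|<u/4\}.$$

Let $Z_i=\sum_{j\ne i}Z_{ij}$ and $Z=\sum_iZ_i$.

If $Z_{ij}\ne0$, then $\sigma(X_i,X_j)<u/2$. By the triangle inequality, the slide changes no other edge, and every other slack at $X_i$ exceeds $u/2$. In particular, at most one term of $Z_i$ is nonzero. Integrating over the uniform variable $t_{ij}$ gives

$$\mathbb E[fZ_{ij}\mid X^{ij}]=-\frac u{2(u+u')}\nabla_{ij}f,\qquad\mathbb E[Z_{ij}\mid X^{ij}]=0,\qquad\mathbb E[Z_{ij}^2\mid X^{ij}]\le\frac4{u+u'}.\tag{A.3}$$

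Exchanging $i$ and $j$ exchanges the roles of $u$ and $u'$, so the two orientations of a pair add up to its term in (A.2). Hence the derivative equals $\mathbb E[fZ]$.

**An inverse moment.** Let $z<1/n$. If $u+u'\le z$, there are indices $k,k'$ with $\sigma(X_i^*,X_k)\le z$ and $\sigma(X_j,X_{k'})\le z$. Distinct indices contribute probability at most $4n^2z^2$.

For $k=k'$, the two relevant inner products have joint density $1/(2\pi\sqrt{\det})$, where $\det$ is the Gram determinant of the three points. When both inner products equal $\tau$, this determinant is $(1-\tau)^2(1+2\tau)$. It remains at least $(1-\tau)^2$ when they move by at most $2/n$. This case therefore contributes at most $Cnz^2/p\le Cn^2z^2$. Integrating the tail bound gives

$$\mathbb E\frac1{u+u'}\le Cn.\tag{A.4}$$

**Variance.** For $k\ne i$, let $Z_i^{(k)}$ and $Z_{ij}^{(k)}$ be computed with vertex $k$ deleted, keeping the cutoff $1/n$ and setting $Z_{ik}^{(k)}=0$. Both $Z_i$ and $Z_i^{(k)}$ integrate to zero over $X_i$, and the latter does not depend on $X_k$. Therefore

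$$\mathbb E[Z_iZ_k]=\mathbb E\big[(Z_i-Z_i^{(k)})(Z_k-Z_k^{(i)})\big].$$

At most two terms of $Z_i-Z_i^{(k)}=\sum_j(Z_{ij}-Z_{ij}^{(k)})$ are nonzero. Consequently,

$$\mathbb EZ^2\le\sum_{i\ne j}\mathbb EZ_{ij}^2+2\sum_{i\ne j}\sum_{k\ne i}\mathbb E\big(Z_{ij}-Z_{ij}^{(k)}\big)^2.$$

Given $X^{ij}$, at most three deletions affect $Z_{ij}$: that of $j$, and those of the minimizers defining $u$ and $u'$. Deleting a minimizer can only increase $u+u'$, so the last bound in (A.3) applies to $Z_{ij}^{(k)}$ as well. By (A.4), $\mathbb EZ^2\le Cn^3$. ■

**Proof of Theorem 3** Generate graphs at densities $p$ and $p'=p+2\Delta$ from the same positions. Their expected node distance is at most the expected number of differing edges, which is $\binom n2|p-p'|$. On graphs at distance one, the output laws of an $\epsilon$-node private mechanism differ by at most $\epsilon$ in total variation.

Combining this with Lemma A.5, the output laws at $p$ and $p'$ differ in total variation by at most

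$$2\Delta\min\{Cn^{3/2},n^2\epsilon\}\le1/3$$

when $c$ is small. The events $\{|\tilde p-p|<\Delta\}$ and $\{|\tilde p-p'|<\Delta\}$ are disjoint, so they cannot both have probability greater than $2/3$ under their respective densities. ■
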